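# Online but Not Mergeable: The Price of Pooling Statistics in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faury et al. (2022) showed that tight confidence sets for Logistic Bandits can be maintained online from a few statistics, as for Linear Bandits. Linear statistics have a second property: summaries of separate logs merge without loss. We prove that no compact logistic statistics have this property, and we determine the loss. Suppose that $m$ logs of $n$ rounds are compressed separately into $M$ bits each. Up to polynomial factors, the best worst-case squared confidence radius is $1+\min\{m,\,n/M,\,\sqrt{e^D/M}\}$, where $D$ is the diameter of the parameter set known beforehand. With no warm-up to shrink this set, the last term becomes $\kappa^{1/4+o(1)}/\sqrt M$. The exponentially large constant $\kappa$, absent from the online radius, thus returns as a multiplicative factor that more logs do not remove.

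## 1 INTRODUCTION

**Logistic Bandit.** Early algorithms for Logistic Bandits paid a factor $\kappa$ that grows exponentially with the norm of the unknown parameter (Filippi et al., 2010). Faury et al. (2020) and Abeille et al. (2021) removed it from the confidence radius, using the whole history at each round. Faury et al. (2022) then obtained tight confidence sets from statistics that are updated online. They did so first after a warm-up, and then showed that the warm-up can be dropped. In this respect logistic learning now resembles recursive least squares.

**Limitations.** Least-squares statistics are also sums. Each server, device or day can summarize its own log, and adding the summaries recovers the pooled estimator exactly. The `ECOLog` procedure of Faury et al. (2022) and its successors do not work this way. They weight each observation by a sensitivity estimated from earlier observations, so the data must pass through a single learner. We ask whether better statistics could lift this restriction.

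**Main Contributions.** We show that they cannot. We prove **(1)** a lower-bound for every way of summarizing logs separately. It separates online from mergeable statistics by an exponential factor, even for i.i.d. data. We give **(2)** an efficient summary that matches this bound up to polynomial factors. Together, these results show that a shared warm-up is what makes merging cheap. We then find **(3)** the exact exponent when there is no warm-up: the size $M$ and the squared radius $\Gamma$ trade off as $M\Gamma^2=\kappa^{1/2+o(1)}$.

| Statistics | Size | Squared radius | Separate logs |
|---|---|---|---|
| Linear model, sums | poly | poly | ✓ |
| Logistic, online (Proposition 1) | poly | poly | ✗ |
| Logistic, shared set of diameter $D$ (Theorems 1, 2) | $M$ | $\sqrt{e^D/M}$, optimal | ✓ |
| Logistic, no warm-up (Theorems 1, 3) | $M$ | $\kappa^{1/4+o(1)}/\sqrt M$, optimal | ✓ |

*Table 1: Worst-case guarantees for many long logs, up to factors polynomial in the dimension, the norm bound and $\log T$.*

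**Organization.** Section 2 sets up the problem and reviews earlier work. Section 3 gives the lower-bound and the matching summary. Section 4 treats the case without a warm-up. All proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 The Pooling Problem

**Setting.** Let $\mu(z)=(1+e^{-z})^{-1}$. Arms lie in a subset $\mathcal A$ of the unit ball of $\mathbb R^d$, and $\|\theta_\star\|\le S$ for a known $S\ge1$. There are $T=mn$ rounds, divided among $m$ logs of $n$ rounds each. At round $t$ a log and an arm $a_t$ are chosen, possibly using the past of all logs. That log records $a_t$ and a reward $r_{t+1}\sim\mathrm{Bernoulli}(\mu(a_t^\top\theta_\star))$. Errors are measured in the metric that governs optimal logistic confidence sets:
$$\mathbf H=\sum_{t=1}^T\dot\mu(a_t^\top\theta_\star)\,a_ta_t^\top .$$

**Summaries.** An *$M$-bit scheme* has one encoder per log and a decoder. Each encoder maps its own log to $M$ bits. The decoder maps the $m$ messages to an estimate $\hat\theta$ or to a confidence set. Shared randomness and unlimited computation are allowed. Additive statistics, and mergeable summaries in the sense of Agarwal et al. (2012), are special cases. Any point of a confidence set is an estimate, so lower-bounds for estimates apply to confidence sets.

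**Reward Sensitivity.** All parties know a compact set $\Theta\ni\theta_\star$. It may come from a warm-up, or simply be the ball of radius $S$. Define
$$D=\sup_{a\in\mathcal A}\ \max_{\theta,\theta'\in\Theta}|a^\top(\theta-\theta')|,\qquad \kappa_{\mathcal A}=\sup_{a\in\mathcal A}\frac1{\dot\mu(a^\top\theta_\star)},\qquad \kappa=\frac1{\dot\mu(S)} .$$
The diameter $D$ is the quantity that the warm-up of Faury et al. (2022) reduces to $1$. Their constant $\kappa$, written here for unit-norm arms, lies in $[e^S,4e^S]$. The effective constant $\kappa_{\mathcal A}\le\kappa$ is that of Abeille et al. (2021). We set $\bar\kappa=\min\{e^D,\kappa_{\mathcal A}\}$.

**Additional Notations.** The failure level is $\delta\in(0,1)$, and $\iota=\log(eSdT/\delta)$. The letters $c,C$ denote positive universal constants, and "poly" means polynomial in $d,S,\iota$. We write $z_t^\star=a_t^\top\theta_\star$ and $\dot\mu_t=\dot\mu(z_t^\star)$. The log-loss is $\ell(z,y)=-y\log\mu(z)-(1-y)\log\mu(-z)$. The $\sigma$-algebra $\mathcal F_t$ contains everything before round $t$, together with the log and arm chosen at round $t$.

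### 2.2 Previous Work and Remaining Challenges

**Online Statistics.** Zhang and Sugiyama (2023) and Zhang et al. (2025) simplified and extended the one-pass approach of Faury et al. (2022). Their updates are sequential too. The next statement is a version of these known guarantees in the metric $\mathbf H$, and serves as our benchmark.

**Proposition 1 (Online Benchmark).** *One pass over the $T$ rounds, storing $O(d^2)$ numbers, yields $\hat\theta$ with $\|\hat\theta-\theta_\star\|_{\mathbf H}^2\le CS^3d\iota$ with probability at least $1-\delta$.*

**Compressing Logistic Data.** Munteanu et al. (2018) and Dexter et al. (2024) prove space lower-bounds for approximating the logistic loss on worst-case data. Jenkinson Alvarez (2026) rules out a continuous state of fixed dimension for exact logistic regression. These obstructions apply to online learners as well, so they do not separate the two models.

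In the statistical setting, one-shot averaging is analyzed under curvature assumptions (Zhang et al., 2013). The lower-bounds of Barnes and Özgür (2019) concern the number of bits spent on a single observation, and cost factors of the dimension. Feldman et al. (2008) compare streaming with merging for general computational problems.

**Challenges.** The rewards here follow the model, and Proposition 1 shows that the pooled data has a small summary. A lower-bound must therefore exploit only the ignorance of the individual encoders. An upper-bound must handle logs that are each too short to locate $\theta_\star$, without a bias that accumulates over $m$.

## 3 MAIN RESULTS

### 3.1 The Price of Merging

**Theorem 1 (Lower-Bound).** *Let $L\ge1$, $S\ge2L+1$, $d\ge4L^3+1$ and $M\ge1$. Assume one of the following.*

*(a) $M\le\min\{n,e^L\}$, $m\ge40$, and $\Gamma=\min\{m,\ n/M,\ \sqrt{e^L/M}\}$.*

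*(b) $\Gamma\le(e^L/M)^{1/3}$ is a positive integer, $n=M\Gamma$, and $m\ge40\Gamma^2$.*

*There are a finite set $\mathcal A$ and a convex set $\Theta$, with $e^D\le 8e^L$ and $\kappa_{\mathcal A}\le18e^L$ throughout $\Theta$, with the following property. For every $M$-bit scheme there are $\theta_\star\in\Theta$ and a non-adaptive logging policy such that*
$$\mathbb P\big(\|\hat\theta-\theta_\star\|^2_{\mathbf H}\ge c\,\Gamma\big)\ge1/3 .$$
*The logs are i.i.d. In case (b), all $T$ rounds are i.i.d.*

The bound holds for arbitrarily large $m$. In effect, merging keeps only a fraction $1/\Gamma$ of the data, and this affects the decisions made from it.

**Corollary 1 (Warm Start).** *In case (a), let an agent receive the $m$ summaries and then play $T'\le m/\Gamma$ rounds with unlimited memory. For every scheme and agent there is an instance as above, and a set of two arms, on which the expected regret is at least $cT'\sqrt{\Gamma/m}$. If $\Gamma\ge CS^3d\iota$, then playing greedily from the estimate of Proposition 1 has zero regret on the same instance, with probability at least $1-\delta-e^{-m/16}$.*

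At $T'=\lfloor m/\Gamma\rfloor$ the first agent suffers regret $\Omega(\sqrt{T'})$, the rate of an agent with no logs at all. The next result shows that each of the three terms in case (a) is tight.

**Theorem 2 (Upper-Bound).** *Let $k\ge1$. Algorithm 1 with the rates (1) sends at most $k(CdS\iota)^5$ bits per log. With probability at least $1-\delta$, its confidence set $\mathcal C$ contains $\theta_\star$ and*
$$\sup_{\theta\in\mathcal C}\|\theta-\theta_\star\|_{\mathbf H}^2\le CS^2d\iota\Big(1+\min\big\{Zm,\ n/k,\ \sqrt{\bar\kappa/k}\big\}\Big),$$
*where $Z\le Cd^2S^3\iota^2$.*

The encoder makes one pass and needs neither $\mathcal A$ nor $\bar\kappa$. When $\Theta$ is an ellipsoid, a round costs $O(d^2)$ operations plus a term polynomial in $S$ and $\iota$. After a shared warm-up ($D\le1$), taking $k=1$ gives both polynomial size and polynomial radius.

The general confidence bound of Faury et al. (2022, Theorem 3) contains a factor $e^D$, which their adaptive algorithm eliminates. By Theorem 1, an exponential dependence on $D$ cannot be eliminated once summaries are merged.

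### 3.2 The Hard Instance

**Proof Sketch.** Take a catalogue of $N$ items. One of them, the needle, is clicked with probability close to $1/2$. The others are clicked with probability about $e^{-L}$. Arm-sets of this kind go back to Dong et al. (2019). Each log displays a random part of the catalogue.

A log that contains a click on the needle can report it, so the decoder soon knows which item is the needle. What it lacks is the number of times the needle was displayed *without* a click. We vary the display rate and the click rate together and keep their product fixed, so that the needle's clicks alone reveal nothing.

The missing count is held by the logs without clicks, and these do not know which item matters. They face the hide-and-seek problem of Shamir (2014), so $M$ bits convey a fraction $M/N$ of the information. Clicks on the other items supply a further fraction $Ne^{-L}$. The two terms balance at $\sqrt{Me^{-L}}$.

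### 3.3 A Matching Summary

**Local Tracking.** Each encoder runs the online predictor AIOLI (Jézéquel et al., 2020) on its own log. Let $\hat z_t$ be the predicted logit, clipped to $[-S,S]$, and let $v_t=\dot\mu(\hat z_t)$. With sums over the earlier rounds of the same log, define
$$\mathbf W_t=\mathbf I+\sum_s v_sa_sa_s^\top,\qquad \theta_t=\mathbf W_t^{-1}\sum_s v_s\hat z_sa_s,$$
$$z_t=a_t^\top\theta_t,\qquad w_t=\max\big\{\sqrt\beta\,\|a_t\|_{\mathbf W_t^{-1}},\ 1/T\big\}.$$
The constants $\beta$ and $Z$ are fixed in Appendix A. With high probability $|z_t-z_t^\star|\le w_t$. We call round $t$ *resolved* if $w_t\le1$, and *unresolved* otherwise. This split follows the idea of the rejection test of Faury et al. (2022).

**Algorithm 1.** The encoder assigns a convex function $f_t$ to each round.

1. *Resolved round.* Set $c_t=\dot\mu(z_t)e^{-w_t}$ and $p_t=\dot\mu(z_t)w_t^2$. Let $\rho_t(z)=\mu(\bar z)-\mu(z_t)-c_t(\bar z-z_t)$, where $\bar z$ is $z$ clipped to $[z_t-w_t,z_t+w_t]$. Draw $\xi_t\sim\mathrm{Bernoulli}(p_t)$ and set
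$$f_t(z)=(\mu(z_t)-r_{t+1})z+\frac{c_t}2(z-z_t)^2+\frac{\xi_t}{p_t}\int_{z_t}^z\rho_t .$$
Add the first two terms, evaluated at $z=a_t^\top\theta$, to a running quadratic in $\theta$. If $\xi_t=1$, append $(a_t,z_t,w_t)$ to a list.

2. *Unresolved round.* Set $(\sigma_t,y_t)=(1,r_{t+1})$ if $\hat z_t\le0$, and $(\sigma_t,y_t)=(-1,1-r_{t+1})$ otherwise. Let $x_t=\sigma_ta_t$. Thus $y_t=1$ marks the unexpected outcome. Given an $\mathcal F_t$-measurable rate $q_t\in[1/n,1]$, keep the round if $y_t=1$, and keep it with probability $q_t$ if $y_t=0$. If it is kept, append $(x_t,y_t,\log q_t)$ to the list and set $f_t(z)=\ell(\sigma_tz-\log q_t,\,y_t)$. Otherwise set $f_t=0$.

3. *Message.* Send the quadratic and the list, rounded and capped in length as in Appendix C.

4. *Decoder.* The messages determine $\mathcal L(\theta)=\sum_{t\le T}f_t(a_t^\top\theta)$ up to a constant. With $\tau=CSd\iota$, return
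$$\mathcal C=\Big\{\|\theta\|\le S:\ \mathcal L(\theta)\le\min_{\|\theta'\|\le S}\mathcal L(\theta')+\tau+2\Big\}.$$

The sampled remainder in step 1 removes the bias of the quadratic approximation. It is a control variate of the kind used by Bardenet et al. (2017), with $c_t$ chosen to keep $f_t$ convex. Step 2 is case-control sampling with an offset correction (Fithian and Hastie, 2014).

**Sampling Rates.** Let $\omega_t=\max_{\theta\in\Theta}\dot\mu(a_t^\top\theta)$. Let $\mathbf V_t=\mathbf I/T+\sum_s\omega_sx_sx_s^\top$ and $\Omega_t=\sum_s\omega_s$, with sums over the unresolved rounds $s\le t$ of the same log. Using online leverage scores (Cohen et al., 2016), set
$$\lambda_t=\omega_t\|x_t\|^2_{\mathbf V_t^{-1}},\qquad q_t=\min\Big\{1,\ 8Zk\Big(\lambda_t+\frac{\omega_t}{\Omega_t}+\frac1n\Big)\Big\}.\tag{1}$$

A heavily subsampled round then has small leverage, so many other rounds point in its direction. Their rare clicks replace part of the information that was discarded.

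## 4 MERGING WITHOUT A WARM-UP

**A Remaining Gap.** Suppose that only $\|\theta_\star\|\le S$ is known. Theorem 1 with $L=(S-1)/2$ gives a lower-bound of order $\kappa^{1/4}/\sqrt M$. Theorem 2 guarantees only $\kappa^{1/2}/\sqrt M$. We now show that the lower-bound has the right exponent.

### 4.1 A Layered Approach

**Intuition.** If vectors $x$ in the unit ball have mean $b$, then $\|x-2b\|^2$ has mean at most $1$. This suggests that a needle with logit $0$ can hide only among arms whose average logit is at least $-S/2$. The difficulty is that the informative arms must also *span* the direction of the needle. We build both requirements into one definition.

Fix $\varepsilon\in(0,1]$. A finite family $R$ of vectors *covers* $x$ if, for every $\|\theta\|\le S$,
$$xx^\top\preceq\frac{\mathbf I}{ZT}+\sum_{x'\in R:\ 2x'^\top\theta\,\ge\,x^\top\theta-(1+\varepsilon)S}x'x'^\top .\tag{2}$$

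**Layered Rates.** The encoder maintains layers $R_1,R_2,\dots$, initially empty. On an unresolved round it adds $x_t$ to the first layer $R_{j_t}$ that does not cover it, and sets
$$q_t=\min\{1,\ 8Zk/j_t\}.\tag{3}$$
A Ramsey argument (Lemma 6) shows that every layer stays small.

### 4.2 Theoretical Guarantees

**Theorem 3 (Exact Exponent).** *Let $k\ge1$ and $\varepsilon\in(0,1]$. Algorithm 1 with the rates (3) sends at most $k(CdS\iota)^{22/\varepsilon^2}$ bits per log. With probability at least $1-\delta$, $\theta_\star\in\mathcal C$ and*
$$\sup_{\theta\in\mathcal C}\|\theta-\theta_\star\|_{\mathbf H}^2\le CS^2d\iota\big(1+\kappa^{(1+\varepsilon)/4}/\sqrt k\big).$$

To compare this with Theorem 1, fix $\delta<1/3$ and $b\in(0,1/2)$. Let $S\to\infty$ with $S^3\le d\le S^{O(1)}$ and $\kappa\le m,n\le\kappa^{O(1)}$. Since $\varepsilon$ is arbitrary, the best worst-case squared radius for summaries of $\kappa^b$ bits is
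$$\kappa^{1/4-b/2+o(1)} .$$
In particular, $\kappa^{1/2+o(1)}$ bits per log are necessary and sufficient to bring the radius down to $\kappa^{o(1)}$.

**Scope.** The lower-bound concerns encoders that do not communicate. Broadcasting one click on the needle would defeat our instance, so nothing is claimed about interactive federated algorithms. The upper-bounds cover one level of merging, and their polynomial factors are not optimized. The encoder of Theorem 3 is not computationally efficient. For i.i.d. rounds, the exponent of $\bar\kappa/M$ lies between $1/3$ and $1/2$, and we do not determine it.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.
- Abeille, Faury, Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
- Agarwal, Cormode, Huang, Phillips, Wei, Yi (2012). Mergeable summaries. *PODS*.
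- Bardenet, Doucet, Holmes (2017). On Markov chain Monte Carlo methods for tall data. *JMLR*.
- Barnes, Özgür (2019). Minimax bounds for distributed logistic regression. arXiv:1910.01625.
- Cohen, Musco, Pachocki (2016). Online row sampling. *APPROX*.
- Dexter, Drineas, Khanna (2024). The space complexity of approximating logistic loss. arXiv:2412.02639.
- Dong, Ma, Van Roy (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.
- Faury, Abeille, Calauzènes, Fercoq (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- Faury, Abeille, Jun, Calauzènes (2022). Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.
- Feldman, Muthukrishnan, Sidiropoulos, Stein, Svitkina (2008). On distributing symmetric streaming computations. *SODA*.
- Filippi, Cappé, Garivier, Szepesvári (2010). Parametric bandits: the generalized linear case. *NeurIPS*.
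- Fithian, Hastie (2014). Local case-control sampling. *Annals of Statistics*.
- Jenkinson Alvarez (2026). Prediction is not a sufficient memory state. arXiv:2610.13881.
- Jézéquel, Gaillard, Rudi (2020). Efficient improper learning for online logistic regression. *COLT*.
- Li, Kamath, Foster, Srebro (2022). Understanding the eluder dimension. *NeurIPS*.
- Munteanu, Schwiegelshohn, Sohler, Woodruff (2018). On coresets for logistic regression. *NeurIPS*.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Shamir (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Zhang, Duchi, Wainwright (2013). Communication-efficient algorithms for statistical optimization. *JMLR*.
- Zhang, Sugiyama (2023). Online (multinomial) logistic bandit: improved regret and constant computation cost. *NeurIPS*.
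- Zhang, Xu, Zhao, Sugiyama (2025). Generalized linear bandits: almost optimal regret with one-pass update. *NeurIPS*.

## ORGANIZATION OF THE APPENDIX

- Appendix A analyzes the local tracker and proves Proposition 1.
- Appendix B proves Theorem 1 and Corollary 1.
- Appendix C treats the confidence set and the message size for arbitrary rates.
- Appendix D bounds the information lost under (1) and (3), which proves Theorems 2 and 3.

## A PRELIMINARIES

### A.1 Useful Inequalities

We use two consequences of self-concordance (Faury et al., 2022, Appendix A.2):
$$\dot\mu(z)\le e^{|z-z'|}\dot\mu(z'),\tag{4}$$
$$\ell(z,y)\ge\ell(z',y)+(\mu(z')-y)(z-z')+\frac{\dot\mu(z')}{2+|z-z'|}(z-z')^2.\tag{5}$$
Let $h(z,z')=1-\sqrt{\mu(z)\mu(z')}-\sqrt{\mu(-z)\mu(-z')}$ be the squared Hellinger distance.

**Lemma 1.** *For $z,z'\in[-S,S]$ and $h=h(z,z')$,*
$$\mu(\pm z)\le2\mu(\pm z')+4h,\qquad \dot\mu(z)\le2\dot\mu(z')+8h,\qquad \dot\mu(z)(z-z')^2\le40S^2h .$$

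*Proof.* Let $\Delta_\pm=\sqrt{\mu(\pm z)}-\sqrt{\mu(\pm z')}$, so that $2h=\Delta_+^2+\Delta_-^2$. The first claim follows from $(a+b)^2\le2a^2+2b^2$. So does the second, because $|\sqrt{\dot\mu(z)}-\sqrt{\dot\mu(z')}|\le|\Delta_+|+|\Delta_-|$.

For the third, let $\phi=\arcsin\sqrt\mu$. Then $\phi'=\sqrt{\dot\mu}/2$ and
$$h=1-\cos(\phi(z)-\phi(z'))\ge\tfrac4{\pi^2}(\phi(z)-\phi(z'))^2 .$$
By (4),
$$|\phi(z)-\phi(z')|\ge\sqrt{\dot\mu(z)}\,(1-e^{-|z-z'|/2})\ge\sqrt{\dot\mu(z)}\,\frac{|z-z'|}{4S}.\qquad\square$$

### A.2 The Local Tracker

We use the following result of Jézéquel et al. (2020, Theorem 1 and its efficient implementation). Take any $n$ pairs $(a_t,r_{t+1})$ with $\|a_t\|\le1$. AIOLI predicts a logit after seeing $a_t$, and its cumulative log-loss exceeds that of any $\|\theta\|\le S$ by at most $CdS\log(eSn)$. It stores $O(d^2)$ numbers. A round costs $O(d^2)$ operations plus a term polynomial in $S$ and logarithmic in $n$.

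With $C_0\ge1$ a large enough universal constant, set
$$\varrho=C_0dS\iota,\qquad\beta=41S^2\varrho,\qquad P=1+2d\beta\log(1+n),\qquad Z=6P+22\varrho .$$
Write $h_t=h(\hat z_t,z_t^\star)$. On unresolved rounds, write $\pi_t=\mu(x_t^\top\theta_\star)=\mathbb P(y_t=1\mid\mathcal F_t)$. The next lemma is an online-to-confidence-set conversion in the style of Abbasi-Yadkori et al. (2012).

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-\delta/3$ on which every log satisfies:*

1. *$\sum_th_t\le\varrho$;*
2. *$\|\theta_t-\theta_\star\|^2_{\mathbf W_t}\le\beta$ at all times, including after its last round, and hence $|z_t-z_t^\star|\le w_t$;*
3. *$\sum_{\rm resolved}p_t\le Z$ and $\sum_{\rm unresolved}\pi_t\le Z$.*

*Proof.* (1) Let $\tilde z_t$ be the unclipped prediction. Then
$$\mathbb E\Big[e^{(\ell(z_t^\star,r_{t+1})-\ell(\tilde z_t,r_{t+1}))/2}\,\Big|\,\mathcal F_t\Big]=1-h(\tilde z_t,z_t^\star)\le e^{-h(\tilde z_t,z_t^\star)} .$$
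Apply Markov's inequality to the resulting supermartingale over the rounds of one log. With probability at least $1-\delta/(3m)$, the sum $\sum_t h(\tilde z_t,z_t^\star)$ is at most half the regret of AIOLI plus $\log(3m/\delta)$. Clipping only decreases $h$. A union bound over the logs concludes.

(2) The point $\theta_t$ minimizes the non-negative quadratic $Q(\theta)=\|\theta\|^2+\sum_sv_s(a_s^\top\theta-\hat z_s)^2$. By Lemma 1,
$$\|\theta_t-\theta_\star\|_{\mathbf W_t}^2\le Q(\theta_\star)\le S^2+40S^2\varrho\le\beta.$$

(3) The elliptical potential lemma gives $\sum_tv_t\|a_t\|^2_{\mathbf W_t^{-1}}\le2d\log(1+n)$, so $\sum_tv_tw_t^2\le P$. On a resolved round, (4) and Lemma 1 give
$$p_t\le e\dot\mu_tw_t^2\le e(2v_tw_t^2+8h_t).$$
On an unresolved round, $\sigma_t\hat z_t\le0$ implies $\mu(\sigma_t\hat z_t)\le2v_t$. Hence $\pi_t\le4v_t+4h_t\le4v_tw_t^2+4h_t$. Summing gives both claims. $\square$

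**Proof of Proposition 1.** Run the tracker on all $T$ rounds as a single log, and let $\mathbf W$ be its final matrix. Let $\hat\theta$ be the $\mathbf W$-projection of its final estimate on the ball of radius $S$. By Lemmas 1 and 2, $\mathbf H\preceq2\mathbf W+8\varrho\mathbf I$. Therefore $\|\hat\theta-\theta_\star\|^2_{\mathbf H}\le2\beta+32S^2\varrho$. $\square$

## B LOWER-BOUND

### B.1 Construction

In case (a), let $N=n'=\min\{n,\lfloor\sqrt{Me^L}\rfloor\}$. In case (b), let $N=M\Gamma^2$ and $n'=n$. Put $\nu=n'/N$. In both cases $N\le e^L$ and $m\nu\ge\max\{40,\Gamma\}$.

**Arms and Parameters.** There are unit vectors $u_1,\dots,u_N\in\mathbb R^{d-1}$ with $|u_i^\top u_j|\le1/L$ for $i\ne j$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-(d-1)/(2L^2)}\le2/N^2$. For $|\alpha|\le1/2$, set
$$\mathsf x_i=\tfrac1{\sqrt2}(1,u_i),\qquad\theta_{j,\alpha}=\sqrt2L\,(-1,u_j)+\alpha\,\mathsf x_j .$$
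Then $\|\theta_{j,\alpha}\|\le S$ and $\mathsf x_j^\top\theta_{j,\alpha}=\alpha$. For $i\ne j$ we have $|\mathsf x_i^\top\theta_{j,\alpha}+L|\le3/2$, so both $\mu$ and $\dot\mu$ are at most $4.5e^{-L}$ at these logits.

Let $\mathcal A=\{0,\mathsf x_1,\dots,\mathsf x_N\}$, and let $\Theta$ be the convex hull of all the $\theta_{j,\alpha}$. Every logit lies in $[-L-3/2,\,1/2]$. This gives the stated bounds on $D$ and $\kappa_{\mathcal A}$.

**Logs.** Under hypothesis $(j,\alpha)$, the parameter is $\theta_{j,\alpha}$ and the logs are drawn independently as follows. Each slot $s\le n'$ has a label $I_s$. In case (a), $I_s=s$. In case (b), the labels are i.i.d. uniform on $[N]$.

Slot $s$ plays $\mathsf x_{I_s}$ with probability $1/2$ if $I_s\ne j$, and with probability $(1+e^{-\alpha})/3$ if $I_s=j$. Otherwise it plays the null arm, as do all slots $s>n'$. Rewards of the null arm are fair coins. We draw them in advance and include them in the shared randomness.

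Given the labels, the same law arises from independent bits $(R_s,X_s)_{s\le n'}$:

- If $I_s\ne j$, then $R_s\sim\mathrm{Bernoulli}(\mu(\mathsf x_{I_s}^\top\theta_{j,\alpha}))$ and $X_s$ is fair. The slot records $(\mathsf x_{I_s},R_s)$ if $X_s=1$, and is null otherwise.
- If $I_s=j$, then $R_s\sim\mathrm{Bernoulli}(1/3)$ and $X_s\sim\mathrm{Bernoulli}(e^{-\alpha}/2)$. The slot records $(\mathsf x_j,R_s)$ if $X_s=1$ or $R_s=1$, and is null otherwise.

In the second case, a click has probability $1/3$ and a display without a click has probability $e^{-\alpha}/3$. The click rate given a display is thus $\mu(\alpha)$, as required.

### B.2 Information in One Message

**Lemma 3.** *Fix the shared randomness and an encoder with message $Y$. Let $Q_{j,\alpha}$ be the law of $(I,R,Y)$ under hypothesis $(j,\alpha)$. Then*
$$\frac1N\sum_{j=1}^N\mathrm{KL}(Q_{j,\alpha}\,\|\,Q_{j,0})\le\frac{30\,\alpha^2\nu}\Gamma .$$

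*Proof.* We use the chain rule. The labels have the same law under both hypotheses.

The divergence between Bernoulli laws with logits $z,z'$ is at most $\frac12(z-z')^2$ times the maximum of $\dot\mu$ between them. The needle's bits $R_s$ do not depend on $\alpha$. So $R$ contributes at most $2.25\,\alpha^2n'e^{-L}$.

Given $(I,R)$, the message is a function of $X$. Let $\eta=e^{-\alpha}-1$, so that $\eta^2\le2\alpha^2$. The bit $X_s$ of a needle slot has likelihood ratio $1+\eta(2X_s-1)$, and hence divergence at most $\eta^2$. All other bits are fair under both hypotheses. Let $J$ be the number of slots labelled $j$. The conditional divergence of $Y$ is bounded case by case.

- If $J=0$, or if $J=1$ and the needle slot has $R_s=1$, it is zero.
- If $J\ge2$, it is at most $J\eta^2\le J(J-1)\eta^2$. The mean of $J(J-1)$ is $0$ in case (a), and at most $\nu^2$ in case (b).
- If $J=1$ and another slot has $R_{s}=1$, it is at most $\eta^2$. This event has probability at most $4.5n'e^{-L}$.
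- If $J=1$ and $R=0$, then $Y=F_I(X)$ for a function $F_I$ that *does not depend on $j$*. Bounding KL by $\chi^2$, the divergence is at most $\eta^2b_s$. Here $s$ is the needle slot and $b_s=\mathbb E\big[\mathbb E[2X_s-1\mid F_I(X)]^2\big]$ for uniform $X$.

In the last case, Pinsker's inequality and the independence of the bits give
$$\sum_sb_s\le2\sum_s\mathrm I(X_s;F_I(X))\le2\,\mathrm I(X;F_I(X))\le2M\log2 ,$$
where $\mathrm I$ denotes mutual information. For fixed labels, distinct values of $j$ have distinct needle slots. The average over $j$ is therefore at most
$$\alpha^2\big(12n'e^{-L}+3M/N+2\,\mathbb E[J(J-1)]\big).$$

In case (a), $Ne^{-L}\le M/N\le2/\Gamma$ and $\nu=1$, so the bracket is at most $30\nu/\Gamma$. In case (b), $\nu=1/\Gamma$ and the bracket is at most $17/\Gamma^2$. $\square$

### B.3 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Take $\alpha=\sqrt{\Gamma/(10^4m\nu)}\le1/100$. Given the shared randomness, the logs are independent, so their divergences add. Lemma 3 then yields an index $j$ for which the divergences of $(j,\alpha)$ and $(j,-\alpha)$ from $(j,0)$ sum to at most $0.006$. By Pinsker's inequality and the triangle inequality, the decoder's inputs under $(j,\pm\alpha)$ are within total variation $\sqrt{0.006}<0.08$.

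Under one of the two hypotheses, $\mathsf x_j^\top\hat\theta$ thus fails to have the sign of $\mathsf x_j^\top\theta_\star$ with probability at least $0.46$. On that event, $|\mathsf x_j^\top(\hat\theta-\theta_\star)|\ge\alpha$.

Let $B$ be the total number of displays of $\mathsf x_j$. It is a sum of independent bits with mean at least $m\nu/2$. By Chernoff's bound, $\mathbb P(B<m\nu/4)\le e^{-m\nu/16}<0.09$. Since $\dot\mu(\alpha)\ge1/5$, with probability at least $1/3$,
$$\|\hat\theta-\theta_\star\|_{\mathbf H}^2\ge\frac{B\alpha^2}5\ge\frac{\Gamma}{2\cdot10^5}.\qquad\square$$

**Corollary 1.** Use the same $j$ and $\alpha$, and offer the arms $\{0,\mathsf x_j\}$. Each new round adds at most $\alpha^2/8$ to each divergence. Since $T'\alpha^2\le10^{-4}$, the total variation stays below $0.08$. The two hypotheses have opposite best arms, with a gap of at least $\alpha/5$. Their expected regrets therefore sum to at least $0.92\,T'\alpha/5$.

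For the online learner, suppose that $B\ge m/4$ and that the bound of Proposition 1 holds. Then $(\mathsf x_j^\top(\hat\theta-\theta_\star))^2\le CS^3d\iota/m$. This is smaller than $\alpha^2$ when $\Gamma$ is a large enough multiple of $S^3d\iota$, so the greedy arm is optimal. $\square$

## C CONFIDENCE SET AND MESSAGE SIZE

Define the information retained from round $t$ by
$$g_t=c_t\quad\text{(resolved)},\qquad g_t=\frac{q_t\pi_t(1-\pi_t)}{\pi_t+q_t(1-\pi_t)}\quad\text{(unresolved)},$$
and let $\mathbf G=\sum_{t\le T}g_ta_ta_t^\top$.

**Lemma 4.** *On $\mathcal E$, outside an event of probability at most $\delta/3$, every $\|\theta\|\le S$ satisfies*
$$\mathcal L(\theta)-\mathcal L(\theta_\star)\ge\frac1{8S}\|\theta-\theta_\star\|_{\mathbf G}^2-\tau .$$

*Proof.* Discard the rounds with $|z_t-z_t^\star|>w_t$. This condition is $\mathcal F_t$-measurable and never occurs on $\mathcal E$. Let $s_t=f_t'(z_t^\star)$, and write $\mathbb E_t$ for the expectation given $\mathcal F_t$. We first find $b_t\in[0,1/4]$ such that
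$$f_t(z)-f_t(z_t^\star)\ge s_t(z-z_t^\star)+\frac{b_t}{4S}(z-z_t^\star)^2\quad\text{for }|z-z_t^\star|\le2S,\tag{6}$$
$$\mathbb E_ts_t=0,\qquad|s_t|\le4,\qquad\mathbb E_ts_t^2\le32g_t,\qquad\mathbb E_tb_t=g_t.\tag{7}$$

*Resolved rounds.* On $[z_t-w_t,z_t+w_t]$, inequality (4) gives
$$0\le\rho_t'\le\dot\mu(z_t)(e^{w_t}-e^{-w_t})\le3\dot\mu(z_t)w_t.$$
So $\rho_t$ is non-decreasing and $|\rho_t|\le3p_t$. Hence $f_t$ is $c_t$-strongly convex, and (6) holds with $b_t=c_t$. Moreover
$$s_t=\mu(z_t^\star)-r_{t+1}+(\xi_t/p_t-1)\rho_t(z_t^\star).$$
This variable is centered and bounded by $4$. Its variance is at most $\dot\mu_t+9p_t\le e(e+9)c_t\le32c_t$.

*Unresolved rounds.* The round is kept with $y_t=1$ with probability $\pi_t$, and kept with $y_t=0$ with probability $q_t(1-\pi_t)$. Given that it is kept, $y_t$ is thus Bernoulli with logit $x_t^\top\theta_\star-\log q_t$. Let $b_t$ be $\dot\mu$ at this logit if the round is kept, and $0$ otherwise. Then (6) follows from (5). Also $|s_t|\le1$, $\mathbb E_ts_t=0$ and $\mathbb E_ts_t^2=\mathbb E_tb_t=g_t$.

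*Concentration.* Fix $\theta$, let $\Delta=\theta-\theta_\star$, and put
$$\zeta_t=4Ss_t\,a_t^\top\Delta+b_t(a_t^\top\Delta)^2.$$
By (7), $\mathbb E_t\zeta_t=g_t(a_t^\top\Delta)^2$, $|\zeta_t|\le33S^2$ and $\mathbb E_t\zeta_t^2\le1026S^2\,\mathbb E_t\zeta_t$. Take $\eta=1/(2052S^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb E_te^{-\eta\zeta_t}\le e^{-\eta\mathbb E_t\zeta_t/2}$. So with probability at least $1-\delta'$,
$$\sum_t\zeta_t-\tfrac12\|\Delta\|_{\mathbf G}^2\ge-\eta^{-1}\log(1/\delta').$$

The left side is $18ST$-Lipschitz in $\theta$. Take a union bound over a $1/T$-net of the ball, of size at most $(1+2ST)^d$. The left side is then at least $-CS^2d\iota$ for all $\theta$. By (6), $\mathcal L(\theta)-\mathcal L(\theta_\star)\ge\sum_t\zeta_t/(4S)$, which concludes. $\square$

**Lemma 5.** *Suppose that the rates always satisfy $\sum_tq_t\le Q$ in each log. Then Algorithm 1 can be run with $Cd(S+\iota)(Z+Q)$ bits per log. With probability at least $1-\delta$, the event $\mathcal E$ holds, $\theta_\star\in\mathcal C$, and $\|\theta-\theta_\star\|^2_{\mathbf G}\le CS^2d\iota$ for all $\theta\in\mathcal C$.*

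*Proof. Length.* Round $t$ is appended to the list with conditional probability $p_t$ if resolved, and at most $\pi_t+q_t$ if unresolved. On $\mathcal E$, these probabilities sum to at most $2Z+Q$ in each log. The exponential of the list length minus twice the running sum of the probabilities is a supermartingale. So on $\mathcal E$, outside an event of probability $\delta/3$, every list has length at most $2(2Z+Q)+\log(3m/\delta)$. The encoder caps its list at this length.

*Rounding.* On $\mathcal E$, resolved rounds have $|z_t|\le S+1$ and $p_t\ge\dot\mu(S+1)/T^2$. Also $q_t\ge1/n$. Hence the stored numbers, and the Lipschitz constant of $\mathcal L(\theta)$ with respect to them, are at most polynomial in $d$, $T$ and $e^S$, uniformly on the ball. Rounding each number to $C(S+\iota)$ bits thus changes $\mathcal L$ by at most $1$. Each list entry has $d+2$ numbers, and the quadratic has $O(d^2)=O(dZ)$ numbers. This gives the stated size.

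*Confidence.* By Lemma 4, $\mathcal L(\theta_\star)\le\min\mathcal L+\tau$ before rounding, so $\theta_\star\in\mathcal C$. Every $\theta\in\mathcal C$ satisfies $\mathcal L(\theta)\le\mathcal L(\theta_\star)+\tau+4$ before rounding. Lemma 4 then gives $\|\theta-\theta_\star\|_{\mathbf G}^2\le8S(2\tau+4)$. $\square$

## D RETAINED INFORMATION

It remains to compare $\mathbf H$ with $\mathbf G$ on the event $\mathcal E$. Resolved rounds satisfy $\dot\mu_t\le e^2c_t\le8g_t$ by (4).

Now fix one log. All sums below run over its unresolved rounds. Let $\mathbf H^u=\sum_t\dot\mu_tx_tx_t^\top$ and $\mathbf G^u=\sum_tg_tx_tx_t^\top$. The definition of $g_t$ gives
$$\dot\mu_t\le(1+\pi_t/q_t)\,g_t,\qquad\text{and}\qquad g_t\ge\tfrac14\min\{\pi_t,q_t\}\ \text{ if }\pi_t\le\tfrac12.\tag{8}$$
We also have $\dot\mu_t\le\pi_t$ and $\sum_t\pi_t\le Z$. In particular, at most $2Z$ rounds have $\pi_t>1/2$.

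### D.1 Proof of Theorem 2

**Size.** The elliptical potential lemma gives $\sum_t\lambda_t\le d\log(1+nT)$. Since $1/\kappa\le\omega_t\le1$, we have $\sum_t\omega_t/\Omega_t\le1+\log(n\kappa)$. Lemma 5 therefore applies with $Q=CZk(d\iota+S)$, which gives the stated size.

**The Term $\sqrt{\bar\kappa/k}$.** Let $\Gamma=1+\sqrt{\bar\kappa/k}$, and let $\mathbf V$ be the last matrix $\mathbf V_t$. By (4) and the definition of $\kappa_{\mathcal A}$, we have $\dot\mu_t\le\omega_t\le\bar\kappa\dot\mu_t$. It follows that $\Omega_t\le\bar\kappa Z$, and so $\min\{\pi_t,q_t\}\ge\omega_t/\bar\kappa$. Note also that $\omega_tx_tx_t^\top\preceq\lambda_t\mathbf V$.

We first bound $\mathbf V$. At most $2Z$ rounds have both $\pi_t>1/2$ and $q_t<1$. Each has $\lambda_t<1/(8Z)$, so together they contribute at most $\mathbf V/4$ to $\mathbf V$. Every other round satisfies $\omega_t\le4\bar\kappa g_t$. This follows from (8) if $\pi_t\le1/2$, and from $g_t=\dot\mu_t$ if $q_t=1$. Therefore
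$$\mathbf V\preceq\tfrac43\big(\mathbf I/T+4\bar\kappa\,\mathbf G^u\big).$$

By (8), the rounds with $\pi_t/q_t\le\Gamma$ contribute at most $2\Gamma\mathbf G^u$ to $\mathbf H^u$. The other rounds have $q_t<\pi_t/\Gamma<1$, and hence $\lambda_t<\pi_t/(8Zk\Gamma)$. They contribute at most
$$\sum_t\frac{\pi_t}{8Zk\Gamma}\,\mathbf V\preceq\frac{\mathbf V}{8k\Gamma}\preceq\frac{\mathbf I}T+\Gamma\,\mathbf G^u .$$
Summing over the logs and adding the resolved rounds yields $\mathbf H\preceq8\Gamma\mathbf G+\mathbf I$.

**The Other Terms.** Since $q_t\ge\min\{1,k/n\}$, inequality (8) gives $\mathbf H\preceq(8+n/k)\mathbf G$. Since $\mathbf H^u\preceq Z\mathbf I$ in each log, we also have $\mathbf H\preceq8\mathbf G+mZ\mathbf I$. The theorem follows from these three comparisons, Lemma 5 and $\|\theta-\theta_\star\|\le2S$. $\square$

### D.2 Proof of Theorem 3

The layering resembles the bucketing argument of Russo and Van Roy (2013). Li et al. (2022) used Ramsey's theorem in a related way to bound the eluder dimension.

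An unresolved round has $\|x_t\|^2>1/\beta\ge1/(ZT)$. An empty layer therefore never covers it, and $j_t\le n$ is well defined.

**Lemma 6.** *Every layer has at most $(Cd\iota)^{17/\varepsilon^2}$ elements.*

*Proof.* List the elements of a layer in order of arrival. Each $x_t$ is not covered by its predecessors, so (2) fails for some $\|\vartheta_t\|\le S$. For $s<t$, colour the pair $\{s,t\}$ blue if
$$2x_s^\top\vartheta_t\ge x_t^\top\vartheta_t-(1+\varepsilon)S,$$
and red otherwise.

*Blue cliques.* Let $x_t$ belong to a blue clique, and let $\mathbf U=\mathbf I/(ZT)+\sum_sx_sx_s^\top$, summed over its predecessors in the clique. Since (2) fails at $\vartheta_t$, we have $x_tx_t^\top\not\preceq\mathbf U$. That is, $\|x_t\|_{\mathbf U^{-1}}^2>1$, so adding $x_tx_t^\top$ at least doubles $\det\mathbf U$. A blue clique thus has at most $b=\lfloor d\log_2(1+nZT)\rfloor\le Cd\iota$ elements.

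*Red cliques.* Let $x_t$ be an element of a red clique other than the first. Let $p$ be the point of least norm in the convex hull of its predecessors in the clique. Averaging the red inequalities gives $(x_t-2p)^\top\vartheta_t>(1+\varepsilon)S$, so $\|x_t-2p\|>1+\varepsilon$. Squaring and using $\|x_t\|\le1$ yields $p^\top(p-x_t)>\varepsilon/2$. Hence
$$\big\|p+\tfrac\varepsilon8(x_t-p)\big\|^2\le\|p\|^2-\frac{\varepsilon^2}8+\frac{\varepsilon^2}{16}=\|p\|^2-\frac{\varepsilon^2}{16}.$$
The squared distance from the origin to the hull starts at no more than $1$, and drops by at least $\varepsilon^2/16$ with each element. A red clique thus has at most $a=\lfloor17/\varepsilon^2\rfloor$ elements.

By the Erdős–Szekeres bound, a two-coloured complete graph with no red clique of size $a+1$ and no blue clique of size $b+1$ has fewer than $\binom{a+b}a\le(b+1)^a$ vertices. $\square$

**Size.** By Lemma 6, $\sum_tq_t\le8Zk(1+\log n)(Cd\iota)^{17/\varepsilon^2}$. Lemma 5 gives the stated size.

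**Information.** Let $\kappa'=e^{(1+\varepsilon)S/2}$ and $\Gamma=1+\sqrt{\kappa'/k}$. By (8), the rounds with $\pi_t/q_t\le\Gamma$ contribute at most $2\Gamma\mathbf G^u$ to $\mathbf H^u$.

Consider any other round $t$, and write $j=j_t$. Then $q_t=8Zk/j<1$ and $j\pi_t>8Zk\Gamma$. Call a layer *clean* if all its rounds have $\pi_s\le1/2$. Among the first $j-1$ layers, at least $j-1-2Z\ge j/2$ are clean. Each of them covered $x_t$ at time $t$.

Apply (2) at $\theta_\star$ to such a layer, and let $x_s$ be a vector that appears in the sum. Since $x_s^\top\theta_\star\le0$,
$$\pi_s\ge\tfrac12e^{x_s^\top\theta_\star}\ge\frac{e^{x_t^\top\theta_\star/2}}{2\kappa'}\ge\frac{\sqrt{\pi_t}}{2\kappa'}\ge\frac{\pi_t}{2\kappa'} .$$
Also $q_s\ge q_t$, because $x_s$ lies in an earlier layer. By (8) and $k\Gamma^2\ge\kappa'$,
$$j\,g_s\ge\frac14\min\Big\{\frac{j\pi_t}{2\kappa'},\ jq_t\Big\}\ge\min\Big\{\frac{Zk\Gamma}{\kappa'},\ 2Zk\Big\}\ge\frac Z\Gamma .$$

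These clean layers are disjoint, and there are at least $j/2$ of them. Averaging (2) over them gives
$$x_tx_t^\top\preceq\frac{\mathbf I}{ZT}+\frac{2\Gamma}Z\,\mathbf G^u .$$
Multiply by $\dot\mu_t$ and sum over these rounds, using $\sum_t\dot\mu_t\le Z$. Together with the first group of rounds, this gives $\mathbf H^u\preceq4\Gamma\mathbf G^u+\mathbf I/T$.

Summing over the logs and adding the resolved rounds yields $\mathbf H\preceq8\Gamma\mathbf G+\mathbf I$. Lemma 5 and $e^S\le\kappa$ complete the proof. $\square$
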